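# How Long to Beat Random Play?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a game with $m$ actions per player and payoffs in $[0,1]$, uniformly random play gives each player at least the fraction $1/m$ of her minmax value (taken against opponents who mix independently). We prove that for every fixed $m\ge 2$, uncoupled dynamics that secure any larger constant fraction, even only for the sum of the payoffs, need in the worst case exponentially many periods in the number of players. Likewise, giving every player her minmax value up to $\varepsilon$ needs no communication if $\varepsilon\ge 1-1/m$, and exponential communication for every fixed smaller $\varepsilon$.

## 1 Introduction

What can players obtain in reasonable time if each of them knows only her own payoff function? Equilibrium and efficiency are ambitious goals. A more modest one is *individual rationality*: every player should get at least what she could get if all the others set out to punish her. With three or more players this has two meanings. A player can secure her *maxmin* value alone. Her *minmax* value, in which the punishers mix independently, may be much higher. The minmax value is the one in the folk theorem, and every Nash equilibrium pays at least that much. We ask how much of it can be obtained quickly.

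Conitzer and Sandholm [5] and Hart and Mansour [11] showed how to bound the speed of uncoupled dynamics by communication complexity. Babichenko [1] proved that a Pareto efficient outcome above the pure maxmin values takes exponential communication, although each of the two requirements is easy by itself. Babichenko and Rubinstein [2] proved an exponential bound for approximate Nash equilibrium with some small constant error, even if a small fraction of the players is exempt. Borgs et al. [3] showed that minmax values and equilibrium strategies of repeated games are computationally hard. In our model computation is free, every player knows her own minmax value, and only the payoffs matter.

We drop both efficiency and equilibrium, and find the exact fraction of the minmax value that is within quick reach. It is $1/m$, where $m$ is the (fixed) number of actions, and players who choose at random already get it. Our main result, Theorem 6, constructs win–lose games in which every player has minmax value at least $1-\varepsilon$. Thus in every equilibrium each player wins with probability at least $1-\varepsilon$. Yet for every uncoupled dynamic there is such a game in which, with overwhelming probability, at most a fraction $1/m+\varepsilon$ of the players win in *each* of exponentially many periods. In particular, the bound of [2] extends to every average regret below $1-1/m$. We also show that for binary actions and small error, minmax individual rationality takes $2^{(1-\delta)n}$ bits, where $\delta$ tends to zero with the error.

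Two computational results on large errors are related to ours. Deligkas et al. [6] proved that $1/2$ is the threshold for approximate equilibrium in binary graphical games, where the error is that of the worst-off player. Closest to our main proof, Deng, Li, Wang and Zhang [7] amplify the hardness of equilibrium to every average regret below 1, for constantly many players with large action sets. Like theirs, our payoffs are computed in many rounds from empirical frequencies. Their filtering enlarges the action sets and makes every payoff depend on the whole input, and here neither is allowed. We use instead a walk towards the vertices of a simplex, in the spirit of Lovett and Meka [14], together with an enumeration of what the other players might know. Replicating players to obtain concentration is a known device; see [4].

## 2 Preliminaries

Our notation is close to that of [1]. Let $\Gamma_m^n$ be the set of $n$-player games with action sets $A^i=[m]$ and payoff functions $u^i:A\to[0,1]$, where $A=[m]^n$. Payoffs are extended linearly to $\Delta(A)$. In a *win–lose* game all payoffs are 0 or 1, and the players who get 1 are the *winners*.

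The *minmax value* of player $i$ is

$$v^i=\min_{\sigma^{-i}\in\prod_{j\ne i}\Delta(A^j)}\ \max_{a^i\in A^i}u^i(a^i,\sigma^{-i}).$$

It is at least the pure maxmin level used in [1]. For a game $G$, the set of *$\varepsilon$-individually rational* distributions is

$$IR_\varepsilon(G)=\{s\in\Delta(A)\mid u^i(s)\ge v^i-\varepsilon\text{ for every }i\}.$$

It contains every Nash equilibrium, so it is not empty.

We write $|\cdot|$ for the Euclidean norm, and $\|x\|=\frac1d\sum_j|x_j|$ for $x\in\mathbb R^d$. Distances in $[0,1]^d$ refer to $\|\cdot\|$.

### 2.1 Communication Complexity

In a *procedure*, player $i$ starts with $u^i$ only. The players broadcast bits and may use public random coins. The transcript and the coins determine an output $a\in A$. The *cost* is the largest possible number of bits sent. Let $CC(IR_\varepsilon,\Gamma_m^n)$ be the least cost of a procedure whose output distribution lies in $IR_\varepsilon(G)$ for every $G\in\Gamma_m^n$.

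**Remark 1** *Players who end up knowing a distribution can sample from it with the public coins. Players who only end up playing it can announce their actions in $n\lceil\log_2m\rceil$ bits. An uncoupled dynamic is a way of playing the game repeatedly in which each player's strategy depends on the game only through her own payoff function. Its first $T$ periods can be simulated at cost $Tn\lceil\log_2 m\rceil$.*

We rely on one known lower bound. Fix a digraph $H$ with a distinguished vertex $o$, and a function $\chi:\Sigma\times\Sigma\to\{0,1\}$. For every edge $e$, Alice holds $\alpha_e\in\Sigma$ and Bob holds $\beta_e\in\Sigma$. The edge is *active* if $\chi(\alpha_e,\beta_e)=1$. Consider the pair (in-degree, out-degree) in the graph of active edges. The vertex $o$ is a *solution* if its pair is not $(0,1)$. Any other vertex is a solution if its pair is neither $(0,0)$ nor $(1,1)$.

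**Theorem 2** (Göös and Rubinstein [10, Lemmas 3 and 4, Fact 6], using [9]) *There are a finite set $\Sigma$, a function $\chi$ and digraphs $H$ on the vertex sets $\{0,1\}^L$ with the following properties. Degrees are $O(1)$, adjacent vertices differ in $O(1)$ bits, and finding a solution with probability at least $3/4$ on every input takes $2^{L-o(L)}$ bits.*

We do not accept isolated vertices other than $o$ as solutions; this can only make the problem of [10] harder.

## 3 The Results

We begin with what can be had for free.

**Claim 3** *Uniformly random play gives every player at least $v^i/m$. Hence $CC(IR_\varepsilon,\Gamma_m^n)=0$ for $\varepsilon\ge1-1/m$.*

**Proof.** Against the uniform play of the others, some action of player $i$ yields at least $v^i$. She plays it with probability $1/m$, and her other payoffs are nonnegative. ■

The lower bounds start from a family of maps whose approximate fixed points are hard to find. Embedding a path in such a map goes back to [12, 13, 15], and two-party versions appear in [2, 8, 10]. We need properties (b)–(d) below for single coordinates and single points, so we give a full construction.

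**Lemma 4** *For every $\delta\in(0,1)$ there are $\rho>0$ and an integer $Z$ such that, for all large $d$, there are a partition $[d]=J_1\cup J_2$ and a finite family of maps $f=f_{\alpha,\beta}:[0,1]^d\to[0,1]^d$ with the following properties.*

*(a) The coordinate function $f_j$ is determined by Alice's input $\alpha$ if $j\in J_1$, and by Bob's input $\beta$ if $j\in J_2$.*

*(b) $|f_j(x)-f_j(y)|\le\|x-y\|/\rho$ for all $j,x,y$.*

*(c) If $a\in\{0,1\}^d$ has independent coordinates, then $\operatorname{Var}f_j(a)\le Z/d$ for every $j$.*

*(d) There is a list $\mathcal M$ of $Z$ maps of the family such that for every $f$ and $x$, some $f'\in\mathcal M$ satisfies $f'(x)=f(x)$.*

*(e) Call $x$ a* rest point *of $f$ if it is within distance $\rho$ of the smallest face of the cube that contains $f(x)$. If a protocol of cost $C$ outputs a rest point with probability at least $q$ on every input, then $C+1\ge q\,2^{(1-\delta)d}$.*

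Note that $x$ is a rest point whenever $\|f(x)-x\|\le\rho$.

**Proof.** Here "bounded" means bounded in terms of $\delta$.

*The embedding.* Take $H$ from Theorem 2 with $L=\lfloor(1-\delta/2)d\rfloor$, and call the name of a vertex its *label*. Replace each edge by a directed path of 20 edges, whose inner vertices get the label of the tail. Call the new graph $H$ again. Finding a solution in it is at least as hard, because the parties can copy their symbols along each path. It has no cycle, directed or not, shorter than 20, and each label belongs to boundedly many vertices. Distances in $H$ ignore orientation, and we identify an edge with its set of endpoints.

Split $[d]$ into $L$ label coordinates, $\lfloor\delta d/4\rfloor$ tag coordinates, and at least $\delta d/4$ register coordinates.

Fix a small $\mu>0$. Color the vertices greedily so that distinct vertices whose labels differ in at most $\mu d$ bits get different colors, and give $o$ a color of its own. This takes at most $2^{(h_2(\mu)+o(1))d}$ colors, where $h_2$ is the binary entropy. Give each color a binary tag so that any six colors display each of the 64 bit patterns on at least $1/100$ of the tag coordinates. If $\mu$ is small enough, random tags have this property, by Hoeffding's inequality and a union bound.

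Let $c(w)$ be the label of the vertex $w$ followed by the tag of its color. For a nonempty vertex set $U$, let $\mathrm{Box}(U)$ be the set of points of $[0,1]^d$ that agree with the words $c(w)$, $w\in U$, wherever these words all agree. There is a constant $r>0$ such that

$$\operatorname{dist}(\mathrm{Box}(U),\mathrm{Box}(U'))>10r\tag{1}$$

for disjoint $U,U'$ in each of two cases:

- $U$ and $U'$ are edges;
- $|U|+|U'|\le6$, and the vertices of $U\cup U'$ other than $o$ are within distance 4 of each other.

Indeed, if all the colors in $U\cup U'$ are distinct, the tags separate the boxes by at least $\delta/500$. For large $d$ this always happens in the second case. If two vertices share a color in the first case, their labels differ in more than $\mu d$ bits. Then they lie on different edges, and the boxes are at distance at least $\mu-o(1)$.

Partition the edges into boundedly many *classes*, so that distinct edges within distance 12 are in different classes. Encode $\Sigma$ in binary. Divide the register coordinates into nearly equal *registers*, one for each triple consisting of a party, a class and a bit position. Choose $\rho\le r/20$ so that every register has more than $4\rho d$ coordinates.

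The *features* of a point $x$ are the numbers

$$D_e(x)=\min\{4r,\operatorname{dist}(x,\mathrm{Box}(e))\},$$

one for each edge, and the sums $\frac1d\sum_{j\in B}x_j$, one for each register $B$. Let $\operatorname{gap}(x,y)$ be the largest absolute difference between corresponding features. This is a pseudometric, and $\operatorname{gap}(x,y)\le\|x-y\|$. By (1), any two edges with $D_e(x)<4r$ share a vertex. In particular, there are boundedly many such edges.

*The maps.* We first define a discontinuous target $T(x)\in\{0,1\}^d$.

Call an edge *relevant* at $x$ if it is within distance 5 of an edge $e$ with $D_e(x)\le2r$. Each class has at most one relevant edge. If it has one, the target on each of its registers is the corresponding bit of the corresponding party's symbol for that edge. Otherwise the target on its registers is 0.

On the label and tag coordinates the target is $c(t(x))$, for a vertex $t(x)$ defined without reference to the inputs. Read a register as 1 if the average of $x$ over it exceeds $1/2$, and as 0 otherwise. This gives two symbols for each class (invalid strings are read as a fixed symbol). Using them for all the edges of that class gives a subgraph $H(x)$ of apparently active edges. Let $E(x)$ be the set of edges of $H(x)$ with $D_e(x)\le r$.

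If $E(x)$ is empty, or if some vertex within distance 5 of $E(x)$ is a solution for $H(x)$, put $t(x)=o$. Otherwise $E(x)$ consists of one edge or two consecutive edges of a directed path in $H(x)$. This path can be followed five more steps forward, and five steps backward unless it starts at $o$ before that. Number its vertices by consecutive integers and put

$$S(x)=\max_{e\in E(x)}\Big(\operatorname{head}(e)+1-\frac{5D_e(x)}r\Big).\tag{2}$$

Let $t(x)$ be the vertex numbered $\lfloor S(x)\rfloor$, or $o$ if the path starts after that number.

Finally, with $\inf\varnothing=\infty$, define

$$f_j(x)=\min\Big\{1,\ \frac1\rho\inf\{\operatorname{gap}(x,y)\mid T_j(y)=0\}\Big\}.$$

Let $N(x)=\{y\mid\operatorname{gap}(x,y)\le\rho\}$. The value $f_j(x)$ is determined by $T_j$ on $N(x)$. If $T_j$ is constant there, then $f_j(x)$ equals that constant.

*Properties (a)–(d).* Let $J_2$ consist of Bob's registers and $J_1$ of all other coordinates. This gives (a). The inequality $|f_j(x)-f_j(y)|\le\operatorname{gap}(x,y)/\rho$ gives (b).

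Changing one coordinate of $a$ changes boundedly many features, each by at most $1/d$. By the Efron–Stein inequality, the variances of all the features sum to $O(1/d)$. So for an independent copy $a'$ of $a$ we have $\mathbb E\operatorname{gap}(a,a')^2=O(1/d)$, which gives (c).

The value $f(x)$ depends only on the symbols of edges within distance 5 of an edge with $D_e(x)\le3r$. These edges lie in distinct classes. Hence $f(x)$ is also the value at $x$ for some inputs that are constant on each class. There are boundedly many such inputs, which gives (d).

*Property (e).* Let $x$ be a rest point, and let $E^*=\{e\mid D_e(x)\le r+\rho\}$. We claim that $o$, or some vertex within distance 5 of $E^*$, is a solution. Suppose not.

An edge within distance 5 of $E^*$ is relevant at every $y\in N(x)$, so its registers have constant targets on $N(x)$. Their features at $x$ are therefore within $\rho$ of the values prescribed by the inputs, and at $y$ within $2\rho$. Thus these registers are read correctly, and $H(y)$ agrees with the true active graph on all such edges. Also $E(y)\subseteq E^*$. Put $U=\{t(y)\mid y\in N(x)\}$. Since $x$ is a rest point,

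$$\operatorname{dist}(x,\mathrm{Box}(U))\le\rho.\tag{3}$$

We first observe that

$$\text{no active edge }e\text{ satisfies }\operatorname{tail}(e)\in U\subseteq e.\tag{4}$$

Otherwise (3) gives $D_e(y)\le2\rho$ for all $y\in N(x)$. Then $e\in E(y)$ and $S(y)\ge\operatorname{head}(e)+1/2$, so $t(y)$ is never the tail of $e$.

In particular $U\ne\{o\}$, so $E^*$ contains an active edge. Number the active path so that the active edges of $E^*$ are $(k-1,k)$ and possibly $(k,k+1)$. Let $S^*(y)$ be the maximum in (2), taken over these edges. On $N(x)$ it differs from $S^*(x)$ by at most $1/4$.

Suppose $S^*(x)\ge k-2$. An edge with $D_e(y)\ge r$ contributes at most $k-3$ to the maximum, so $S(y)$ is defined and equals $S^*(y)$ throughout $N(x)$. Hence $U$ is one vertex or two consecutive vertices of the path. This contradicts (4).

Suppose $S^*(x)<k-2$. Wherever $S$ is defined on $N(x)$, it lies in $[k-4,k-1)$. Hence $U\subseteq\{o,k-4,k-3,k-2\}$. Since $U\ne\{o\}$, the path does not start at $k-1$, and so $U$ is disjoint from the edge $(k-1,k)$. By (3), their boxes are within distance $r+2\rho$. This contradicts (1), and the claim follows.

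Given a rest point, the parties can therefore find and verify a solution with $O(1)$ further bits. After $\lceil2/q\rceil$ repetitions they have one with probability at least $3/4$. Theorem 2 gives $\lceil2/q\rceil(C+O(1))\ge2^{L-o(L)}$, which implies (e) for large $d$. ■

For small errors the lemma gives a lower bound directly. We record it first, since it shows why independent mixing matters.

**Theorem 5** *For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for all large $n$,*

$$CC(IR_\varepsilon,\Gamma_2^n)\ge2^{(1-\delta)n}.$$

**Proof.** Apply Lemma 4 with $\delta/2$ and $d=n$. The actions are 0 and 1, and player $j$ wins at $a$ if $|a^j-f_j(a)|<1$. By (a), Alice and Bob can simulate any procedure on these games.

Fix independent mixed actions of the opponents of $j$, and let her play the bit nearest to $\mathbb Ef_j(0,a^{-j})$. By (b), she loses only if $f_j(0,a^{-j})$ is at least $1/2-1/(\rho n)$ away from its mean. By (c) and Chebyshev's inequality, $v^j\ge1-O(1/n)$.

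Take $\varepsilon=\rho/4$. Under a distribution in $IR_\varepsilon$, the expected fraction of losers is at most $\rho/2$. So with probability at least $1/2$ there are at most $\rho n$ losers. Such a profile $a$ is a rest point, since flipping the losers' coordinates puts it in the smallest face containing $f(a)$. Now apply (e). ■

Our main result pushes the error all the way to the bound of Claim 3.

**Theorem 6** *For every $m\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, there is a family $\mathcal G\subset\Gamma_m^n$ of win–lose games with the following properties.*

*(i) In every game of $\mathcal G$, every player has $v^i\ge1-\varepsilon$.*

*(ii) For every procedure of cost at most $2^{cn}$ there is a game in $\mathcal G$ on which the output has more than $(1/m+\varepsilon)n$ winners with probability at most $2^{-cn}$.*

The idea is to compute from the played profile a mixed action $Y$ for each player, and to let her win if $Y$ gives her action substantial weight. The vector $Y$ starts uniform and performs a walk whose random choices are written in the player's name. The walk is insensitive to sampling noise, so a player can predict it when the others mix independently. Each step has almost no positive correlation with the actions actually played. Unless the profile encodes a rest point, the walks of most players end near pure actions, and then at most about $1/m$ of the players win.

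The players are divided into many teams with different information, and a team does not know where the walk of another team stands. It therefore runs a test for every possibility. By Lemma 4(d), boundedly many tests suffice.

**Proof.** Apply Lemma 4 with $\delta=1/2$. Set

$$P=\lceil4/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{8m},\qquad\lambda=\frac{\eta\rho}{4m^2},\qquad\theta=\lambda\sqrt{\varepsilon/72},\qquad R=\Big\lceil\frac2{\theta^2\lambda^2}\Big\rceil.$$

Here "bounded" means bounded in terms of $m$ and $\varepsilon$.

Fix a list of $D=\lceil2/\lambda^2\rceil$ permutations of $[d]$ such that, for uniform $j\in[d]$ and an independent uniform $\pi$ from the list,

$$\big|\mathbb E[\psi(j)\psi'(\pi(j))]-\mathbb E\psi\cdot\mathbb E\psi'\big|\le\lambda\qquad\text{for all }\psi,\psi':[d]\to[0,1].\tag{5}$$

Independent random permutations will do. By bilinearity it is enough to check the $4^d$ pairs of indicator functions. By Hoeffding's bound for sampling without replacement, each pair fails with probability at most $2e^{-2\lambda^2Dd}$.

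*Step 1: teams, tests and roles.* There are $P$ teams. Each pair of teams $p<p'$ has its own input $(\alpha,\beta)$ for Lemma 4, with map $f^{pp'}$. Team $p$ knows $\alpha$ and team $p'$ knows $\beta$. The family $\mathcal G$ has one game for each choice of these inputs.

Define disjoint sets $Q_1,\dots,Q_R$ of *tests* recursively. A test of round $r$ is a triple $h=(p,p',\varphi)$, where $p<p'$ and $\varphi$ assigns an entry of $\mathcal M$ to every test of the earlier rounds. In this test, coordinate $k$ is *owned* by $p$ if $k\in J_1$, and by $p'$ if $k\in J_2$. The set $Q=\bigcup_rQ_r$ has bounded size. Put

$$\tau=\frac{\varepsilon}{8|Q|}.$$

A *role* is a sequence $\omega=(j,\omega_1,\dots,\omega_R)$, where $j\in[d]$ and $\omega_r$ consists of

- an entry $\pi_r$ of the list of permutations;
- an ordered pair $(b_r,b'_r)$ of distinct actions;
- a sign $\zeta_h\in\{-1,1\}$ for each $h\in Q_r$.

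There are $Wd$ roles, with $W$ independent of $d$. We write $\mathbb E_\omega$ for the uniform average over roles.

Each team has $K$ players in each role, where $K$ is a constant chosen in Step 3. Take $d=\lfloor n/(PKW)\rfloor$. The boundedly many players left over always win and affect nobody.

For an action profile, let $\xi_p(\omega)\in\Delta([m])$ be the empirical distribution of the actions of the $K$ players of team $p$ in role $\omega$. The definitions in the next step make sense for any array $\xi$ of points of $\Delta([m])$.

*Step 2: the payoffs.* A *filling* $F$ assigns to each test $h$ a map $F^h$ from the family of Lemma 4. In the *true filling*, a test $(p,p',\varphi)$ gets $f^{pp'}$. Fix $\xi$. By induction on $r$ we define

- a point $x^h\in[0,1]^d$ for each $h\in Q_r$, which depends on $\xi$ alone;
- for each filling $F$, states $Y^F_{p,r}(\omega)\in\Delta([m])$, which depend on $F$ only through rounds $1,\dots,r$, and on $\omega$ only through $(j,\omega_1,\dots,\omega_r)$.

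Let $Y^F_{p,0}(\omega)$ be the uniform distribution. In round $r$, write $Y=Y^F_{p,r-1}(\omega)$ and put

$$\gamma^F_{p,r}(\omega)=Y[b_r]\,Y[b'_r],\qquad z^F_{p,r}(\omega)=\gamma^F_{p,r}(\omega)\,(\mathbf e_{b_r}-\mathbf e_{b'_r}),$$

where $\mathbf e_b$ is the unit vector of action $b$. For $h\in Q_r$ and $k\in[d]$, define the *reading*

$$X^{F,h}_{p,k}=\frac1\tau\,\mathbb E_\omega\big[\zeta_h\,\langle\xi_p(\omega),z^F_{p,r}(\omega)\rangle\ \big|\ \pi_r(j)=k\big].\tag{6}$$

This uses only the filling of the earlier rounds. So for $h=(p,p',\varphi)$ we may evaluate it with $F=\varphi$. Let $x^h_k$ be the point of $[0,1]$ nearest to $X^{\varphi,h}_{p'',k}$, where $p''$ is the owner of $k$ in $h$.

Now let $F$ be any filling; we omit it from the notation. For each team $p$ and coordinate $k$, define vectors $g_{p,k},t_{p,k}\in\mathbb R^{Q_r}$ by

$$g^h_{p,k}=\begin{cases}F^h_k(x^h)-X^h_{p,k}&\text{if }p\text{ owns }k\text{ in }h,\\0&\text{otherwise,}\end{cases}\qquad t_{p,k}=\frac{g_{p,k}}{\max\{1,|g_{p,k}|\}}.$$

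Let $\operatorname{clip}(y)$ be the point of $[-1,1]$ nearest to $y$, and put

$$N_{p,r}(\omega)=\sum_{h\in Q_r}\zeta_h\,t^h_{p,\pi_r(j)},\qquad Y_{p,r}=Y_{p,r-1}+\operatorname{clip}(\theta N_{p,r})\,z_{p,r}.\tag{7}$$

The new state is in the simplex, because $\gamma_{p,r}\le\min\{Y[b_r],Y[b'_r]\}$. This completes the induction. The same induction shows:

$(*)$ *For fixed $\xi$, the states and readings of team $p$ depend on $F$ only through the numbers $F^h_k(x^h)$ for which $p$ owns $k$ in $h$.*

A player of team $p$ in role $\omega$ who plays $b$ **wins if and only if** $Y_{p,R}(\omega)[b]\ge1/(2m)$ under the true filling. By $(*)$ and Lemma 4(a), her payoff function is determined by the inputs her team knows. From now on the filling is the true one unless stated otherwise.

*Step 3: the minmax values.* Let $\bar\xi$ be a fixed array. Let $\xi$ be a random array, each entry of which differs from that of $\bar\xi$ by at most $\kappa$ in expected absolute value. We claim that every scalar quantity $V$ defined in Step 2, under any fixed filling, satisfies

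$$\mathbb E|V(\xi)-V(\bar\xi)|\le C_0\kappa,\tag{8}$$

where $C_0$ depends only on $m$ and $\varepsilon$, and in particular not on $K$ or $d$.

Indeed, $V$ is obtained from the entries of $\xi$ by boundedly many layers of three operations.

- Taking an average does not increase the bound on the expected change.
- Applying a function with a bounded Lipschitz constant to boundedly many arguments multiplies the bound by a constant. This covers sums, products of bounded quantities, division by $\tau$, clipping, and the map $g\mapsto g/\max\{1,|g|\}$.
- Applying $F^h_k$ to $x^h$ multiplies the bound by at most $1/\rho$, by Lemma 4(b).

This proves (8).

Now fix a player of team $p$ in role $\omega$, and independent mixed actions of her opponents. Let $\bar\xi$ be the expected array when she plays action 1. Let her play instead an action $b$ such that $Y_{p,R}(\omega)[b]\ge1/m$ at $\bar\xi$. Each entry of $\xi$ is an average of $K$ independent indicators, and her change of action moves it by at most $1/K$. So we may take $\kappa=2/\sqrt K$. By (8) and Markov's inequality, she loses with probability at most $4mC_0/\sqrt K$. Choose $K$ so that this is at most $\varepsilon$. This proves (i).

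*Step 4: the walk does not follow the play.* We show that for every $\xi$ and every team $p$,

$$\mathbb E_\omega\langle\xi_p,Y_{p,R}\rangle\le\frac1m+\frac\varepsilon4.\tag{9}$$

Fix a round $r$. The index $\pi_r(j)$ is uniform, so (6) and (7) give

$$\mathbb E_\omega\big[N_{p,r}\langle\xi_p,z_{p,r}\rangle\big]=\frac\tau d\sum_{k}\sum_{h\in Q_r}t^h_{p,k}X^h_{p,k}.$$

A term vanishes if $p$ does not own $k$ in $h$. Otherwise it equals $t^h_{p,k}F^h_k(x^h)-t^h_{p,k}g^h_{p,k}$. This is at most 1, since $t^h_{p,k}$ and $g^h_{p,k}$ have the same sign. So the right-hand side is at most $\tau|Q_r|$.

To account for the clipping, note that $|y-\operatorname{clip}(y)|\le y^4$ and $|\langle\xi_p,z_{p,r}\rangle|\le1$. Also, for independent uniform signs,

$$\mathbb E\Big(\sum_h\zeta_ht^h\Big)^2=|t|^2,\qquad\mathbb E\Big(\sum_h\zeta_ht^h\Big)^4\le3|t|^4.\tag{10}$$

Since $|t_{p,k}|\le1$, we get

$$\mathbb E_\omega\langle\xi_p,Y_{p,r}-Y_{p,r-1}\rangle\le\theta\tau|Q_r|+3\theta^4.$$

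The sum over the rounds is at most $\tau|Q|+3R\theta^4\le\varepsilon/8+9\theta^2/\lambda^2=\varepsilon/4$. As $\langle\xi_p,Y_{p,0}\rangle=1/m$, this gives (9).

*Step 5: the walk ends near pure actions.* Put

$$U_{p,r}=1-\mathbb E_\omega|Y_{p,r}|^2\in[0,1).$$

Suppose that $\xi$ satisfies the following condition.

$(**)$ *For no test $h=(p,p',\varphi)$ is $x^h$ a rest point of $f^{pp'}$.*

We show that then at most one team has $U_{p,R}>\eta$.

The increment in (7) is an odd function of the signs of round $r$, and $Y_{p,r-1}$ does not depend on these signs. So the two are orthogonal under $\mathbb E_\omega$. Using $\operatorname{clip}(y)^2\ge y^2-y^4$, then (10) with $\theta^2\le1/6$, and then Jensen's inequality, we obtain

$$U_{p,r-1}-U_{p,r}=2\,\mathbb E_\omega\big[\gamma_{p,r}^2\operatorname{clip}(\theta N_{p,r})^2\big]\ge\theta^2\Big(\mathbb E_\omega\big[\gamma_{p,r}\,|t_{p,\pi_r(j)}|\big]\Big)^2.\tag{11}$$

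In particular, $U_{p,r}$ does not increase with $r$.

Assume that two teams $p<p'$ both end above $\eta$. By Lemma 4(d), we can choose for every test $h$ a map $\varphi^*(h)\in\mathcal M$ that agrees at $x^h$ with the true map of $h$. By $(*)$, the filling $\varphi^*$ and the true filling give the same states and readings at this $\xi$.

Fix a round $r$. Let $h\in Q_r$ be the test for the pair $p,p'$ whose third component is the restriction of $\varphi^*$ to the earlier rounds. For this test, $x^h_k$ is the point of $[0,1]$ nearest to the *true* reading of the owner $p''$ of $k$. Since $f^{pp'}_k(x^h)\in[0,1]$, it follows that

$$|t_{p'',k}|\ge\min\{1,|g^h_{p'',k}|\}\ge|f^{pp'}_k(x^h)-x^h_k|.$$

By $(**)$, the average of the right-hand side over $k$ exceeds $\rho$. So one of the two teams, say $p$, has $\frac1d\sum_k|t_{p,k}|\ge\rho/2$ in this round.

The weight $\gamma_{p,r}$ does not depend on $\pi_r$, and

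$$\mathbb E_\omega\gamma_{p,r}=\frac{U_{p,r-1}}{m(m-1)}\ge\frac\eta{m^2}.$$

Apply (5) with $\psi(j)=\mathbb E_\omega[\gamma_{p,r}\mid j]$ and $\psi'(k)=|t_{p,k}|$. This gives

$$\mathbb E_\omega\big[\gamma_{p,r}\,|t_{p,\pi_r(j)}|\big]\ge\frac{\eta\rho}{2m^2}-\lambda=\lambda.$$

By (11), the sum $U_{p,r}+U_{p',r}$ drops by at least $\theta^2\lambda^2$ in every round. It starts below 2, while $R\theta^2\lambda^2\ge2$. This is a contradiction.

*Step 6: counting the winners.* For $y\in[0,1]$,

$$\mathbf 1[y\ge1/(2m)]\le y+2m\,y(1-y).$$

Hence the fraction of winners in team $p$ is at most $\mathbb E_\omega\langle\xi_p,Y_{p,R}\rangle+2mU_{p,R}$. Under $(**)$, Steps 4 and 5 bound this by $1/m+\varepsilon/2$ for all teams but one. The exceptional team has at most $\varepsilon n/4$ players, and for large $n$ at most $\varepsilon n/4$ players are left over. Therefore every profile with more than $(1/m+\varepsilon)n$ winners violates $(**)$.

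*Step 7: the reduction.* Suppose that a procedure of cost $C$ outputs such a profile with probability at least $q$ on every game of $\mathcal G$.

Let $\nu$ be any distribution on the inputs of Lemma 4, and let Alice and Bob hold a sample from $\nu$. With public coins they choose a uniform pair $p<p'$, and they draw the inputs of all other pairs independently from $\nu$. They give their own input to the pair $p,p'$. Alice simulates team $p$ and Bob simulates everyone else. When the procedure ends, they choose a uniform $h\in Q$ and output $x^h$. Both can compute this point, because it depends only on the output profile.

With probability at least $q/|Q|$, the point $x^h$ is a rest point for the pair of teams named in $h$. The game is independent of which pair was chosen. So with probability at least $q/(|Q|P^2)$, the output is a rest point for Alice's and Bob's own input.

This holds for every $\nu$, and there are finitely many inputs and possible outputs. By the minimax theorem, a single public-coin protocol of cost $C$ achieves this probability on every input. Lemma 4(e) gives

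$$C+1\ge\frac{q\,2^{d/2}}{|Q|P^2}.$$

Take $c=1/(5PKW)$. For large $n$ this inequality fails when $C\le2^{cn}$ and $q=2^{-cn}$. This proves (ii). ■

**Corollary 7** *Fix $m\ge2$.*

*(a) For every fixed $\varepsilon_0\in[0,1-1/m)$, we have $CC(IR_{\varepsilon_0},\Gamma_m^n)\ge2^{\Omega(n)}$.*

*(b) For every fixed $\lambda_0>1/m$, a procedure whose expected total payoff is at least $\lambda_0\sum_iv^i$ in every game of $\Gamma_m^n$ has cost $2^{\Omega(n)}$.*

*(c) For every $\varepsilon\in(0,1)$ there is $c'>0$ such that the following holds for all large $n$. For every uncoupled dynamic there is a win–lose game in $\Gamma_m^n$, with all $v^i\ge1-\varepsilon$, in which with probability at least $1-2^{-c'n}$ none of the first $2^{c'n}$ periods has more than $(1/m+\varepsilon)n$ winners.*

**Proof.** In the game given by Theorem 6(ii), the expected average payoff is at most $1/m+\varepsilon+2^{-cn}$. For small $\varepsilon$ and large $n$ this is less than $1-\varepsilon-\varepsilon_0$ and less than $\lambda_0(1-\varepsilon)$. This gives (a) and (b).

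For (c), take $c'=c/3$. Simulate $T=\lfloor2^{c'n}\rfloor$ periods and output the profile of a uniformly chosen one. By Remark 1 and Theorem 6, there is a game in which the probability that some period has too many winners is at most $T2^{-cn}\le2^{-c'n}$. ■

## 4 Upper bound

As in [1], the players can simply disclose the game. This shows that Corollary 7(a) has the right order in the exponent when $\varepsilon_0>0$, and that the exponent in Theorem 5 is nearly the best possible.

**Proposition 8** *For every $\varepsilon>0$,*

$$CC(IR_\varepsilon,\Gamma_m^n)\le n\,m^n\lceil\log_2(1+1/\varepsilon)\rceil.$$

**Proof.** Every player broadcasts her payoffs, rounded down to multiples of $\varepsilon$. The players select a Nash equilibrium of the rounded game by an agreed rule and sample from it. In the rounded game it pays player $i$ at least her minmax value there, which is at least $v^i-\varepsilon$. Her true payoff is no smaller. ■

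## 5 Comments

**1. Equilibria** Against any product distribution, a best reply earns at least $v^i$. So a mixed profile with average regret at most $\varepsilon_0$ has average payoff at least $1-\varepsilon-\varepsilon_0$ in the games of Theorem 6. Finding one therefore takes exponential communication for every fixed $\varepsilon_0<1-1/m$, whereas uniform play has regret at most $1-1/m$. Similarly, an $\varepsilon_0$-equilibrium of the discounted repeated game with perfect monitoring pays each player at least $v^i-\varepsilon_0$. Corollary 7(a) thus applies to finding a distribution with such payoffs, even without the strategies that sustain it.

**2. Between maxmin and minmax** Each player secures her mixed maxmin value $\underline v^i$ by herself. Mixing uniformly shows that $\underline v^i\ge v^i/m$. By Corollary 7(b), for fixed $m$ and any fixed $t\in(0,1]$, securing the levels $(1-t)\underline v^i+tv^i$ in all games takes exponential communication. So no fixed share of the gap between the two levels can be guaranteed quickly.

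**3. Boundedly many players** In the proof of Theorem 6, omit the leftover players and number the $K$ players in each role. Merge the $d$ players who have the same team, number and $(\omega_1,\dots,\omega_R)$ into one player, who receives the average of their payoffs. This leaves $PKW$ players with $N=m^d$ actions each.

Each entry of $\xi$ is still an average of $K$ independent indicators, and one player moves it by at most $1/K$. Hence Step 3 applies to each of a player's $d$ components, and the other steps are unchanged. Now take $m$ large and $\varepsilon$ small. For every $\lambda_0>0$ we get a fixed number of players for which guaranteeing the total payoff $\lambda_0\sum_iv^i$ in $N$-action games takes $N^{\Omega(1)}$ bits. Other values of $N$ are handled by duplicating actions.

**4. Independent payoff functions** The results are about the worst case. Suppose the payoff functions are drawn independently from commonly known, finitely supported priors. In a Bayesian equilibrium every type faces independently mixing opponents, and so expects at least her minmax value without any communication. A hard prior must therefore correlate the players' payoff functions.

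**5. The exponent** The number of tests grows exponentially from one round to the next, so the constant $c$ in Theorem 6 is extremely small. We have determined for which $\varepsilon$ the complexity of $IR_\varepsilon$ is exponential. We have not determined the best exponent as a function of $\varepsilon$.
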